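# Sharp Bounds on the Number of Objectives in the Vectorization of Polyhedral Set Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the vectorization scheme that replaces a convex-valued set optimization problem by a multi-objective problem whose objectives are minima and maxima of linear functions over the image sets. For polytope-valued maps from $\mathbb R^n$ to $\mathbb R^m$ with a polyhedral graph and a polyhedral ordering cone, finitely many such objectives are known to reproduce the weakly minimal solutions exactly. We determine how many are needed. For fixed $n,m\ge2$, a fixed pointed and solid polyhedral cone, and a graph given by $q$ inequalities, the worst case has order $q^{\min\{m-1,\lfloor (n+m)/2\rfloor\}}$. The lower bound is attained with a box as feasible set for the lower-type and the set less relation, and with a finite feasible set for the upper-type relation. In particular, there are convex problems with two variables and $O(m)$ inequalities for which this scheme needs exponentially many objectives in $m$, while a second known scheme needs only $3m$. For a fixed constraint matrix with an arbitrary right-hand side, the worst case has order $q^{m-1}$. For convex and compact images and a finite feasible set $\Omega$ with at least four points, it is exactly $\lfloor|\Omega|^2/4\rfloor$.

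**Keywords:** set-valued optimization, vectorization, multi-objective optimization, polyhedral convex maps, lower bounds

**Mathematics subject classifications (MSC 2020):** 49J53, 52B05, 90C29, 90C31

## 1 Introduction

In the set approach to set-valued optimization, feasible points are compared through order relations between their image sets. For convex and compact images, these relations can be tested by minimizing and maximizing linear functions from the dual cone over the images. This leads to Jahn's equivalent problem with infinitely many objectives [7]. Eichfelder and Rocktäschel [4] retain only finitely many directions of the dual cone and obtain a multi-objective problem $(\mathrm{MOP}_{\mathcal L,\mathcal U})$. A second scheme $(\mathcal{VP}_p)$, due to Eichfelder, Quintana and Rocktäschel [3], minimizes $p$ points of the image set simultaneously.

Eichfelder, Gerlach, Quintana and Rocktäschel [2] compare the two schemes. They prove that $(\mathrm{MOP}_{\mathcal L,\mathcal U})$ can be made exact, in the sense of having the same weakly minimal solutions as the set-valued problem, in two situations. The first is a finite feasible set $\Omega$, where $|\Omega|(|\Omega|-1)$ objectives suffice. The second is a polyhedral cone together with polytope images that share a constraint matrix. This covers polytope-valued maps with a polyhedral graph, a class for which solution methods are developed in [8, 9]. The proof uses Fourier–Motzkin elimination, which may square the number of inequalities in each of $m$ steps, and no bound on the number of objectives is stated. For convex problems and the lower-type relation, it is also shown in [2] that each single solution is found with at most $n+1$ directions. This leaves open whether a small set of directions can serve all solutions at once.

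In this paper, we determine the worst-case size of an exact problem $(\mathrm{MOP}_{\mathcal L,\mathcal U})$ in each of these situations. The directions may be chosen with full knowledge of the instance. In the table, $m\ge2$ is the image dimension, $n$ is the number of variables, and $q$ is the number of inequalities. The cone and the dimensions are fixed as $q\to\infty$, and all images are convex and compact.

| Problem class | Worst-case number of objectives |
|---|---|
| polyhedral cone, polyhedral graph, $n\ge2$ | $\Theta\big(q^{\min\{m-1,\lfloor (n+m)/2\rfloor\}}\big)$ |
| polyhedral cone, fixed constraint matrix | $\Theta(q^{m-1})$ |
| finite feasible set with $k\ge4$ points | $\lfloor k^2/4\rfloor$ |

These results hold for the lower-type, the upper-type and the set less relation, with closed feasible sets as in [2]. The first line is the main result. For the lower-type and the set less relation, it remains true if the feasible set is required to be a box. It also yields an exponential separation of the two schemes.

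The closest earlier results concern two-dimensional projections of polytopes. Murty [13] and Goldfarb [6] constructed projections with exponentially many vertices, see also [5]. Amenta and Ziegler [1] used deformed products to reach the optimal order $q^{\lfloor m/2\rfloor}$ in fixed dimension $m$. We borrow from these works the idea of nesting constructions at very different scales. However, an image set with many facets need not force many objectives. For a convex problem with one variable, two objectives suffice for the lower-type relation, however complicated the images are (Remark 3.10). Our task is to make each of many directions indispensable for some solution, and to do so without spending a dimension on it.

The polyhedral upper bounds follow from standard arguments. The upper bound for finite feasible sets adapts the critical digraphs of Maurer and Rabinovitch [11], who found the number $\lfloor k^2/4\rfloor$ for minimal realizers of a $k$-element antichain.

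Section 2 contains the definitions and the known results that we use. In Section 3, we prove the upper bounds and construct the matching examples. Section 4 closes with some remarks and an open case.

## 2 Preliminaries

For $p\in\mathbb N$, let $[p]:=\{1,\dots,p\}$, and for $u\in\mathbb R$, let $u_+:=\max\{u,0\}$. The Euclidean norm is denoted by $\|\cdot\|$. A box is a product of compact intervals of positive length. For a cone $C\subseteq\mathbb R^m$, we write $C^\star$ for its dual cone and $C^\star_{\|\cdot\|}$ for the set of unit vectors in $C^\star$.

**Assumption 1** *Let $m\ge2$, let $C\subseteq\mathbb R^m$ be a closed, convex, pointed and solid cone, and let $\Omega\subseteq\mathbb R^n$ be nonempty and closed. Let $F\colon\mathbb R^n\rightrightarrows\mathbb R^m$ have nonempty, convex and compact values on $\Omega$.*

The strict lower-type, upper-type and set less relations are defined by

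$$A\prec^l_C B:\iff B\subseteq A+\operatorname{int}(C),\qquad A\prec^u_C B:\iff A\subseteq B-\operatorname{int}(C),$$

and $A\prec_C^s B$ if both hold. For $\diamondsuit\in\{l,u,s\}$, a point $\bar x\in\Omega$ is a *weakly minimal solution* of the set optimization problem $(\mathcal{SP}^\diamondsuit)$ if no $x\in\Omega$ satisfies $F(x)\prec_C^\diamondsuit F(\bar x)$. We set

$$\phi_F(x,\ell):=\min_{y\in F(x)}\ell^\top y,\qquad \psi_F(x,\ell):=\max_{y\in F(x)}\ell^\top y,$$

so that $\psi_{-F}=-\phi_F$. By the separation theorem, cf. [4, Lemma 3.2], for $x,x'\in\Omega$ we have

$$
\begin{aligned}
F(x)\prec^l_C F(x')&\iff \phi_F(x,\ell)<\phi_F(x',\ell)\ \text{ for all }\ell\in C^\star\setminus\{0\},\\
F(x)\prec^u_C F(x')&\iff \psi_F(x,\ell)<\psi_F(x',\ell)\ \text{ for all }\ell\in C^\star\setminus\{0\}.
\end{aligned}\tag{2.1}
$$

Let $\mathcal L,\mathcal U\subseteq C^\star_{\|\cdot\|}$ be finite and not both empty. The problem $(\mathrm{MOP}_{\mathcal L,\mathcal U})$ minimizes over $\Omega$ the objectives $\phi_F(\cdot,\ell)$, $\ell\in\mathcal L$, and $\psi_F(\cdot,\ell)$, $\ell\in\mathcal U$. A feasible point is weakly minimal for it if no feasible point is strictly better in every objective.

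**Definition 2.1** *Let Assumption 1 be fulfilled and $\diamondsuit\in\{l,u,s\}$. A pair $(\mathcal L,\mathcal U)$, with $\mathcal U=\emptyset$ if $\diamondsuit=l$ and $\mathcal L=\emptyset$ if $\diamondsuit=u$, is called exact if $(\mathrm{MOP}_{\mathcal L,\mathcal U})$ and $(\mathcal{SP}^\diamondsuit)$ have the same weakly minimal solutions. We denote by $\nu^\diamondsuit(F,\Omega)$ the infimum of $|\mathcal L|+|\mathcal U|$ over all exact pairs.*

Finiteness of $\nu^\diamondsuit(F,\Omega)$ is the property (wFDVP) of [2, Definition 3.13]. By (2.1), every weakly minimal solution of $(\mathrm{MOP}_{\mathcal L,\mathcal U})$ is one of $(\mathcal{SP}^\diamondsuit)$. Hence, a pair is exact if and only if the following holds:

> **(E)** For every weakly minimal solution $\bar x$ of $(\mathcal{SP}^\diamondsuit)$ and every $x\in\Omega$, some objective $f$ of $(\mathrm{MOP}_{\mathcal L,\mathcal U})$ satisfies $f(x)\ge f(\bar x)$.

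**Assumption 2** *In addition to Assumption 1, let $C$ be polyhedral and let $F(x)=\{y\in\mathbb R^m\mid Ay\le b(x)\}$ with $A\in\mathbb R^{q\times m}$ and $b\colon\mathbb R^n\to\mathbb R^q$.*

If $b$ is affine, we say that $F$ has a *polyhedral graph with $q$ inequalities*.

The second scheme is needed only for comparison. The problem $(\mathcal{VP}_p)$ minimizes $(y^1,\dots,y^p)$ with respect to the cone $C\times\dots\times C$, subject to $x\in\Omega$ and $y^1,\dots,y^p\in F(x)$. We call it exact if the $x$-components of its weakly minimal solutions are precisely the weakly minimal solutions of $(\mathcal{SP}^l)$.

**Theorem 2.2** [3, Theorem 4.16], [2, Theorem 3.24] *Let Assumption 1 be fulfilled. Let $\Omega$ and the graph of $F$ be convex, let $\Omega\subseteq\operatorname{int}(\operatorname{dom}F)$, and let $F$ be locally bounded on $\Omega$. Then $(\mathcal{VP}_{n+1})$ is exact. Moreover, each weakly minimal solution $\bar x$ of $(\mathcal{SP}^l)$ is weakly minimal for $(\mathrm{MOP}_{\mathcal L,\emptyset})$ for some $\mathcal L$, depending on $\bar x$, with $|\mathcal L|\le n+1$.*

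## 3 The Number of Objectives in an Exact Vectorization

### 3.1 Upper Bounds for Polyhedral Problems

We say that a finite set $\mathcal L\subseteq C^\star_{\|\cdot\|}$ *describes* $F$ if, for every $x\in\Omega$, the set $F(x)+C$ is an intersection of half-spaces $\{y\mid\ell^\top y\ge\beta\}$ with $\ell\in\mathcal L$. Such a set is nonempty, since $F(x)+C\ne\mathbb R^m$. The next lemma isolates the argument behind [2, Theorem 3.21].

**Lemma 3.1** *Let Assumption 1 be fulfilled. If $\mathcal L$ describes $F$ and $\mathcal U$ describes $-F$, then $(\mathcal L,\emptyset)$, $(\emptyset,\mathcal U)$ and $(\mathcal L,\mathcal U)$ are exact for $\diamondsuit=l$, $u$ and $s$, respectively.*

*Proof.* We have $F(x)+C=\{y\mid \ell^\top y\ge\phi_F(x,\ell)\text{ for all }\ell\in\mathcal L\}$. If $\phi_F(x,\ell)<\phi_F(x',\ell)$ for all $\ell\in\mathcal L$, it follows that
$$F(x')\subseteq\operatorname{int}(F(x)+C)=F(x)+\operatorname{int}(C).$$
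Thus, the first condition in (2.1) needs to be tested only on $\mathcal L$. Applying this to $-F$, with $x$ and $x'$ interchanged, shows that the second needs to be tested only on $\mathcal U$. □

**Theorem 3.2** *Let Assumption 2 be fulfilled, let $\diamondsuit\in\{l,u,s\}$, and let $f_C$ be the number of nonempty faces of $C$.*

*(i) It holds $\nu^\diamondsuit(F,\Omega)\le 2f_C\sum_{j=0}^{m-1}\binom qj$.*

*(ii) If $b$ is affine, then also $\nu^\diamondsuit(F,\Omega)\le c\,f_C\,q^{\lfloor(n+m)/2\rfloor}$, where $c$ depends only on $n+m$.*

*Proof.* The map $-F$ satisfies the same assumptions as $F$. By Lemma 3.1, it suffices to describe $F$ with half the stated number of directions.

(i) Let $D:=\{\lambda\in\mathbb R^q_+\mid -A^\top\lambda\in C^\star\}$. By Farkas' lemma, $y\in F(x)+C$ holds if and only if $\lambda^\top Ay\le\lambda^\top b(x)$ for all $\lambda\in D$. Since $D$ is a pointed polyhedral cone, the generators of its extreme rays suffice here.

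Let $\lambda$ be such a generator, let $J$ be its support, and let $\Phi$ be the face of $C^\star$ that has $\ell:=-A^\top\lambda$ in its relative interior. Consider the subspace
$$W:=\{\lambda'\in\mathbb R^q\mid \operatorname{supp}\lambda'\subseteq J,\ A^\top\lambda'\in\operatorname{span}\Phi\}.$$
For $\lambda'\in W$ and small $\varepsilon>0$, we have $\lambda\pm\varepsilon\lambda'\in D$. Hence $W=\mathbb R\lambda$. It follows that $(J,\Phi)$ determines the ray and that $|J|\le m+1-\dim\Phi$.

If $\dim\Phi=0$, the inequality does not involve $y$ and holds because $F(x)\neq\emptyset$. Each face of dimension one contributes at most one direction $\ell/\|\ell\|$. For all other faces, $|J|\le m-1$. As $C^\star$ has $f_C$ nonempty faces, the bound follows.

(ii) Let $P:=\operatorname{gph}(F)+(\{0\}\times C)$. The fiber of $P$ over $x\in\Omega$ is $F(x)+C$. Since $C$ is solid, the equations of the affine hull of $P$ do not involve $y$. Within this hull, $P$ is given by one inequality $u^\top x+\ell^\top y\ge\beta$ per facet, and necessarily $\ell\in C^\star$. After normalization, the nonzero vectors $\ell$ therefore describe $F$.

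Each facet of $P$ is the sum of a face of $\operatorname{gph}(F)$ and a face of $\{0\}\times C$. By the upper bound theorem [12], a polytope of dimension at most $n+m$ with $O(q)$ facets has $O(q^{\lfloor(n+m)/2\rfloor})$ faces. The same bound holds for $\operatorname{gph}(F)$, as one sees by intersecting it with a cube whose interior meets all its nonempty faces. □

### 3.2 Piecewise Affine Functions with Many Marked Slopes

In our examples, the projection of $F(x)$ to a plane is bounded from below by a convex function, essentially $v\mapsto G(x,v)$. We arrange that, at many points $\bar x$, a small increase of the last variable lowers this function everywhere except near one point $\bar v$. Only directions that are almost normal to the graph near $\bar v$ can then detect that the step is not an improvement. The aim is to obtain many different slopes at these points from few inequalities.

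We fix $d\in\mathbb N$ and set
$$\kappa:=\frac1{10d},\qquad \rho:=\frac1{20d},\qquad\delta:=\kappa\rho,\qquad V:=[-1,d+2].$$
For $n\ge2$, we write $x=(\xi,t)\in\mathbb R^{n-1}\times\mathbb R$ and $x^+:=(\xi,t+\delta)$.

**Definition 3.3** *A convex function $G\colon\mathbb R^n\times\mathbb R\to\mathbb R$ has size $(q,r)$ if its epigraph is the projection of a polyhedron given by at most $q$ inequalities with at most $r$ additional variables. A triple $(\bar x,\bar v,\sigma)\in\mathbb R^n\times[1,d+\frac14]\times\mathbb R$ is marked for $G$ if*

*(M1) $G(\bar x^+,v)<G(\bar x,v)$ for all $v\in V$ with $|v-\bar v|>\rho$;*

*(M2) all subgradients of $G(\bar x,\cdot)$ at points $v$ with $|v-\bar v|\le\rho$ lie in $[\sigma-\kappa,\sigma+\kappa]$;*

*(M3) $G$ has a subgradient at $(\bar x,\bar v)$ whose $t$-component is positive.*

*A family of marked triples is separated if any two members have different $\bar\xi$ and disjoint intervals $[\sigma-\kappa,\sigma+\kappa]$.*

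A function of finite size is a maximum of finitely many affine functions, and is thus globally Lipschitz continuous. Adding a maximum of $q'$ affine functions turns size $(q,r)$ into size $(q+q',r+1)$.

We repeatedly use the tangents $\theta_k(u):=2ku-k^2$, $k\in\mathbb N$, of the parabola. From $\theta_k(u)-\theta_{k'}(u)=(k-k')(2u-k-k')$ we obtain

$$\theta_k(u)-\theta_{k'}(u)\ge\tfrac13|k-k'|\quad\text{if } k'>k,\ u\le k+\tfrac13,\quad\text{or if } k'<k,\ u\ge k-\tfrac13.\tag{3.1}$$

This gives the following *selection rule*. Suppose that $|\gamma_k-\gamma_{k'}|\le c|k-k'|$ for all $k'$, that $M>3c$, and that $|u-k|\le\frac13$. Then $\max_{k'}\{M\theta_{k'}(u)+\gamma_{k'}\}$ is attained at $k'=k$.

The first lemma is the core of the construction. The function $G$ increases in $t$ only where two positive parts are active together. These are tilted in opposite ways with respect to $v$, so that they overlap only near $\bar v$.

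**Lemma 3.4** *For $n=2$, there are functions of sizes $(4d,0)$, $(4d,1)$ and $(5d,2)$ with separated families of $d$, $d^2$ and $d^3$ marked triples, respectively.*

*Proof.* In the three cases, let $(I,J)$ be $(\{1\},\{1\})$, $(\{1\},[d])$ and $([d],[d])$, respectively. Set $\lambda_i:=i/(4d)\in(0,\frac14]$ and $\mu:=4(d+1)$, and choose $M>3(8d(d+2)+\mu)$. We define

$$
\begin{aligned}
T(\xi,t,v)&:=\max_{k\in[d]}\big\{M\theta_k(\xi)+8dkv+\big(t-\mu(\xi-k)-\kappa v\big)_+\big\},\\
S(t,v)&:=\max_{j\in J}\big\{4\theta_j(v)+\big(t+(1-\kappa)j+\kappa v\big)_+\big\},\\
H(t,v)&:=\max_{i\in I}\big\{\lambda_i(t+v)-\tfrac12\lambda_i^2\big\},\\
G(\xi,t,v)&:=T(\xi,t,v)+S(t,v)+H(t,v)-\tfrac32t .
\end{aligned}
$$

The functions $T$, $S$ and $H$ are maxima of $2d$, $2|J|$ and $|I|$ affine functions. This gives size $(5d,2)$ in the third case. In the second case, $H$ is affine and we obtain size $(4d,1)$. In the first case, $G$ is itself a maximum of $4d$ affine functions.

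For $(k,j,i)\in[d]\times J\times I$, let

$$\bar\xi:=k-\frac{(1+\kappa)j+2\kappa\lambda_i}{\mu},\qquad \bar t:=-j-\kappa\lambda_i,\qquad \bar v:=j+\lambda_i,\qquad\sigma:=8dk+8j+\lambda_i .$$

The numerator in $\bar\xi$ lies in $(0,d+1)$ and determines $(j,i)$. Thus $|\bar\xi-k|<\frac14$, and the numbers $\bar\xi$ are distinct. Any two of the numbers $\sigma$ differ by at least $\frac1{4d}>2\kappa$. It remains to show that each triple is marked.

Write $\tau:=t-\bar t$ and $w:=v-\bar v$. By the selection rule,
$$T(\bar\xi,t,v)=M\theta_k(\bar\xi)+8dkv+(\tau-\kappa w)_+\quad\text{for all }t\in\mathbb R,\ v\in V.\tag{3.2}$$
The positive part with index $j$ in $S$ equals $(\tau+\kappa w)_+$.

(M1) Let $v\in V$ and increase $\tau$ from $0$ to $\delta=\kappa\rho$. Then $T$ and $S$ each increase by at most $\delta$, and $H$ increases by at most $\delta/4$. If $w>\rho$, then $T$ does not change, by (3.2). If $w<-\rho$, then $v\le j+\frac13$, and by (3.1) the maximum in $S$ is attained at an index $j'\le j$. For all these indices, the positive part is at most $(\tau+\kappa w)_+=0$. Hence, $S$ does not change. In both cases,
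$$G(\bar x^+,v)-G(\bar x,v)\le\delta+\tfrac14\delta-\tfrac32\delta<0 .$$

(M2) For $|w|\le\rho$, we have
$$|v-j|\le\tfrac14+\rho<\tfrac13\quad\text{and}\quad|\bar t+v-\lambda_i|\le\rho+\tfrac\kappa4<\tfrac1{8d}.$$
By the first inequality and the selection rule, the maximum in $S(\bar t,v)$ is attained at $j$. Since $\lambda_iu-\frac12\lambda_i^2=\frac12u^2-\frac12(u-\lambda_i)^2$, the second inequality shows that the maximum in $H(\bar t,v)$ is attained at $i$. Therefore,
$$G(\bar x,v)=\text{const}+\sigma v+\kappa|v-\bar v|$$
on a neighborhood of $[\bar v-\rho,\bar v+\rho]$.

(M3) In the definition of $G$, choose the terms with indices $k$, $j$ and $i$, and replace both positive parts by their arguments. The result is an affine minorant of $G$ that agrees with $G$ at $(\bar x,\bar v)$. Its coefficient of $t$ is $\frac12+\lambda_i>0$. □

The number of marked triples can be multiplied by $d$ in two ways. The second plays the role of a deformed product with a polygon in [1].

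**Lemma 3.5** *Let $G\colon\mathbb R^n\times\mathbb R\to\mathbb R$ have size $(q,r)$ and a separated family of $N$ marked triples. Then a separated family of $dN$ marked triples exists for*

*(i) a function on $\mathbb R^{n+1}\times\mathbb R$ of size $(q+d,r+1)$, and*

*(ii) a function on $\mathbb R^{n}\times\mathbb R$ of size $(q+2d,r+2)$.*

*Proof.* Choose $\Lambda>0$ so large that the $dN$ intervals $[\sigma+\Lambda k-\kappa,\sigma+\Lambda k+\kappa]$, $k\in[d]$, are pairwise disjoint.

(i) With $M>3\Lambda(d+2)$ and a new variable $\xi_0$, define
$$G'(\xi_0,x,v):=G(x,v)+\max_{k\in[d]}\{M\theta_k(\xi_0)+\Lambda kv\}.$$
This function has the stated size. For $|\xi_0-k|\le\frac13$ and $v\in V$, the maximum is attained at $k$. Hence, the triples $((k,\bar x),\bar v,\sigma+\Lambda k)$ are marked for $G'$, and they form a separated family.

(ii) Write $x=(\xi_1,x')$. Choose $K$ larger than a Lipschitz constant of $G$, choose $\mu>0$ with $|\bar\xi_1|<\mu/3$ for all given triples, and choose $M>3(\Lambda(d+2)+K\mu)$. Define

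$$
\begin{aligned}
Z(\xi_1,w,v)&:=\max_{k\in[d]}\big\{M\theta_k(\xi_1)+\Lambda kv+K|w-\mu(\xi_1-k)|\big\},\\
G'(\xi_1,x',v)&:=\min_{w\in\mathbb R}\big\{G(w,x',v)+Z(\xi_1,w,v)\big\}.
\end{aligned}
$$

By the choice of $K$, the function being minimized is coercive in $w$. Thus the minimum is attained, and $G'$ is finite and convex. As $Z$ is a maximum of $2d$ affine functions and $w$ becomes an additional variable, $G'$ has size $(q+2d,r+2)$.

Let $|\xi_1-k|\le\frac13$ and $v\in V$. By the selection rule, the maximum in $Z$ is attained at $k$ for every $w$. By the choice of $K$, the minimum is then attained at $w=\mu(\xi_1-k)$. This gives
$$G'(\xi_1,x',v)=G(\mu(\xi_1-k),x',v)+M\theta_k(\xi_1)+\Lambda kv .$$
Hence, the triples $((k+\bar\xi_1/\mu,\bar x'),\bar v,\sigma+\Lambda k)$ satisfy (M1) and (M2). They satisfy (M3) because the formula holds on a neighborhood of the point in question, and subgradients of convex functions are determined locally. Since $|\bar\xi_1/\mu|<\frac13$, the family is separated. □

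### 3.3 Lower Bounds for Polyhedral Problems

We now turn marked triples into indispensable objectives. Two things must be arranged. The points $\bar x$ have to be weakly minimal. Moreover, the additional variables become coordinates of the image space, and directions that involve them must not serve several triples at once.

**Proposition 3.6** *Let $n,m\ge2$, and let $C\subseteq\mathbb R^m$ be a pointed and solid polyhedral cone. Let $G\colon\mathbb R^n\times\mathbb R\to\mathbb R$ have size $(q_0,m-2)$ and a separated family of $N$ marked triples. Let $\Omega_0$ consist of the corresponding points $\bar x$ and $\bar x^+$, and let $\Omega_1\supseteq\Omega_0$ be a box.*

*Then there is a locally bounded map $F\colon\mathbb R^n\rightrightarrows\mathbb R^m$, having a polyhedral graph with at most $q_0+2n+2m$ inequalities, such that $\Omega_1\subseteq\operatorname{int}(\operatorname{dom}F)$ and*
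$$\nu^l(F,\Omega)\ge N,\quad \nu^s(F,\Omega)\ge N\quad\text{for }\Omega\in\{\Omega_0,\Omega_1\},\qquad \nu^u(-F,\Omega_0)\ge N .$$

*Proof.* Let $\Omega_2$ be a box with $\Omega_1\subseteq\operatorname{int}(\Omega_2)$.

*Step 1: A map with values in the plane.* For each triple, fix a subgradient $(p_\xi,p_t,p_v)$ as in (M3). Choose $\varepsilon>0$ so small that
$$\varepsilon\|p_\xi\|_1\le p_t\quad\text{and}\quad\varepsilon\operatorname{diam}(\Omega_1)\le\|\bar\xi-\bar\xi'\|_\infty\tag{3.3}$$
for every triple and for every two different triples, respectively. Let $g_1,\dots,g_{2n-2}$ be the linear functions $x\mapsto\pm\xi_i-\varepsilon t$, $i\in[n-1]$. For $L>0$, define
$$\Gamma(x,v):=\max\Big\{G(x,v),\ \max_{j\in[2n-2]}\{L\theta_j(-v)+g_j(x)\},\ L\theta_1(v-d-1)-t\Big\}-2Lv .$$

On $\Omega_2\times\mathbb R$, we have $|G(x,v)|\le c(1+|v|)$ for some $c$. All the factors $\theta_j(-v)$ and $\theta_1(v-d-1)$ are at most $-1$ on $[0,d+1]$. Further, $\theta_1(u)\ge u$ for $u\ge1$, and $\theta_j(j)\ge\theta_{j'}(j)+1$ for $j'\neq j$. We can therefore fix $L$ so large that, for all $x\in\Omega_2$, the maximum is attained

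- by $G(x,v)$ if $v\in[0,d+1]$,
- by a term other than $G(x,v)$ if $v\notin V$,
- by $L\theta_j(-v)+g_j(x)$ if $v=-j$ with $j\in[2n-2]$,
- by the last term if $v\ge d+2$.

The convex function $\Gamma(x,\cdot)$ is then constant on $[d+2,\infty)$, and hence nonincreasing on $\mathbb R$. All terms other than $G$ are strictly decreasing in $t$. Together with (M1), this gives, for each triple,
$$\Gamma(\bar x^+,v)<\Gamma(\bar x,v)\quad\text{for all }v\in\mathbb R\text{ with }|v-\bar v|>\rho.\tag{3.4}$$

Choose $R$ with $-R-t\le-2n$ on $\Omega_2$, and define
$$P(x):=\{y\in\mathbb R^2\mid -R-t\le y_1\le R'-t,\ \ \Gamma(x,y_1)\le y_2\le R'-t\}.$$
Here, $R'$ is so large that $P(x)$ contains the graph of $\Gamma(x,\cdot)$ over $[-R-t,d+2]$ for all $x\in\Omega_2$. For $x\in\Omega_2$ and $\ell\in\mathbb R^2_+$, it follows that
$$\phi_P(x,\ell)=\min_{v\ge-R-t}\{\ell_1v+\ell_2\Gamma(x,v)\},\qquad\psi_P(x,\ell)=(\ell_1+\ell_2)(R'-t).\tag{3.5}$$

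*Step 2: Two properties of $P$.* We claim:

(a) For each $\ell\in\mathbb R^2_+\setminus\{0\}$, at most one triple satisfies $\phi_P(\bar x^+,\ell)\ge\phi_P(\bar x,\ell)$.

(b) Let $x,x'\in\Omega_1$ satisfy $\phi_P(x,\ell)<\phi_P(x',\ell)$ for all $\ell\in\mathbb R^2_+\setminus\{0\}$. Then $\|\xi-\xi'\|_\infty<\varepsilon(t-t')$, and $x'$ is none of the points $\bar x$.

For (a), suppose that the inequality holds for a triple. Then $\ell_2>0$, since otherwise $\phi_P(x,\ell)=-\ell_1(R+t)$. Let $v$ attain the minimum in (3.5) for $\bar x$. This $v$ is also admissible for $\bar x^+$, so (3.4) forces $|v-\bar v|\le\rho$. In particular, $v\in(0,d+1)$, where $\Gamma=G-2Lv$ and the constraint is inactive. Thus $2L-\ell_1/\ell_2$ is a subgradient of $G(\bar x,\cdot)$ at $v$. By (M2), it lies in $[\sigma-\kappa,\sigma+\kappa]$. These intervals are disjoint, which proves (a).

For (b), let $\ell^j:=(2L(j+1),1)$ for $j\in[2n-2]$. We have
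$$2L(j+1)v+\Gamma(x,v)\ge g_j(x)-Lj^2,$$
with equality at $v=-j$. Hence $\phi_P(\cdot,\ell^j)=g_j-Lj^2$ on $\Omega_2$. The hypothesis therefore gives $g_j(x)<g_j(x')$ for all $j$, which is the first assertion.

Suppose now that $x'=\bar x$ for some triple. Since $\Gamma\ge G-2Lv$ with equality at $(\bar x,\bar v)$, the vector $(p_\xi,p_t,p_v-2L)$ is a subgradient of $\Gamma$ at this point. As $\Gamma(\bar x,\cdot)$ is nonincreasing, $\bar\ell:=(2L-p_v,1)$ belongs to $\mathbb R^2_+$. The subgradient inequality, (3.5), the first assertion and (3.3) yield
$$\phi_P(x,\bar\ell)-\phi_P(\bar x,\bar\ell)\ge p_\xi^\top(\xi-\bar\xi)+p_t(t-\bar t)\ge(p_t-\varepsilon\|p_\xi\|_1)(t-\bar t)\ge0 .$$
This contradicts the hypothesis and proves (b).

*Step 3: The map $F$.* With additional variables $z\in\mathbb R^{m-2}$, the condition $y\in P(x)$ can be written as $q_0+(2n-1)+3$ linear inequalities in $(x,y,z)$. We add the $2(m-2)$ inequalities $\|z\|_\infty\le R''$ and call the resulting set $Q(x)\subseteq\mathbb R^m$. For large $R''$, every vertex of the polytope $\{(x,y)\mid x\in\Omega_2,\ y\in P(x)\}$ has an admissible $z$. By convexity, $P(x)$ is then the projection of $Q(x)$ to the first two coordinates for all $x\in\Omega_2$. The map $Q$ is locally bounded. Let $B$ bound the norms of all points of $Q(x)$, $x\in\Omega_1$.

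Let $\Phi$ be a two-dimensional face of $C^\star$, where $\Phi=C^\star$ if $m=2$. The assertion of the proposition is invariant under linear changes of coordinates in $\mathbb R^m$. We may thus assume that $\Phi=\mathbb R^2_+\times\{0\}$, and we identify $\Phi$ with $\mathbb R^2_+$. Since $C^\star$ is polyhedral, there is $c^0\in C$ with $\ell^\top c^0=0$ on $\Phi$ and $\ell^\top c^0>0$ on $C^\star\setminus\Phi$.

For each $\ell\in C^\star$, fix a decomposition $\ell=\ell'+\ell''$, where $\ell'\in\Phi$ and $\ell''$ is a nonnegative combination of generators of the extreme rays outside $\Phi$. As there are finitely many rays, some constant $\gamma>0$ satisfies $\|\ell''\|\le\gamma\,\ell^\top c^0$ for all $\ell\in C^\star$. Set $\beta:=(2B\gamma+1)/\delta$ and
$$F(x):=Q(x)-\beta t\,c^0 .$$
This map is locally bounded, its graph has at most the stated number of inequalities, and its domain contains $\Omega_2$. For $\ell\in\Phi$, we have $\phi_F(\cdot,\ell)=\phi_P(\cdot,\ell)$ on $\Omega_1$. For arbitrary $\ell\in C^\star$ and $x\in\Omega_1$, we have $|\phi_Q(x,\ell)-\phi_P(x,\ell')|\le B\|\ell''\|$, and likewise for $\psi$. For each triple, this gives

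$$
\begin{aligned}
\phi_F(\bar x^+,\ell)-\phi_F(\bar x,\ell)&\le\phi_P(\bar x^+,\ell')-\phi_P(\bar x,\ell')-\ell^\top c^0,\\
\psi_F(\bar x^+,\ell)-\psi_F(\bar x,\ell)&\le-\delta(\ell'_1+\ell'_2)-\ell^\top c^0 .
\end{aligned}
$$

If $\ell\ne0$, then $\ell'\neq0$ or $\ell^\top c^0>0$. With (a), we conclude:

(c) For each $\ell\in C^\star\setminus\{0\}$, at most one triple satisfies $\phi_F(\bar x^+,\ell)\ge\phi_F(\bar x,\ell)$, and no triple satisfies $\psi_F(\bar x^+,\ell)\ge\psi_F(\bar x,\ell)$.

*Step 4: Counting objectives.* Let $\Omega\in\{\Omega_0,\Omega_1\}$. By (2.1) and (b), each $\bar x$ is weakly minimal for $(\mathcal{SP}^l)$, and hence for $(\mathcal{SP}^s)$. Apply (E) to $\bar x$ and the competitor $\bar x^+$. By (c), every exact pair has $|\mathcal L|\ge N$.

Finally, consider $-F$ on $\Omega_0$ with the upper-type relation. Suppose that some $\bar x^+$ is not weakly minimal. Since $\psi_{-F}=-\phi_F$, the hypothesis of (b) then holds for $x=\bar x^+$ and some $x'\in\Omega_0$. By the first assertion of (b) and by (3.3), the point $x'$ belongs to the same triple and satisfies $t'<\bar t+\delta$. Thus $x'=\bar x$, contrary to the second assertion of (b).

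Hence, each $\bar x^+$ is weakly minimal. Condition (E) with the competitor $\bar x$ requires some $\ell\in\mathcal U$ with $\phi_F(\bar x^+,\ell)\ge\phi_F(\bar x,\ell)$. By (c), we obtain $|\mathcal U|\ge N$. □

We can now prove the main result.

**Theorem 3.7** *Let $n,m\ge2$, let $C\subseteq\mathbb R^m$ be a pointed and solid polyhedral cone, let $\diamondsuit\in\{l,u,s\}$, and set*
$$\alpha:=\min\Big\{m-1,\Big\lfloor\frac{n+m}2\Big\rfloor\Big\}.$$
*For all $d\in\mathbb N$ and $q\ge(m+2)d+4m$, there are a locally bounded map $F\colon\mathbb R^n\rightrightarrows\mathbb R^m$, having a polyhedral graph with $q$ inequalities, and a set $\Omega\subseteq\operatorname{int}(\operatorname{dom}F)$ such that*
$$\nu^\diamondsuit(F,\Omega)\ge d^{\,\alpha}.$$
*The set $\Omega$ can be chosen finite. For $\diamondsuit\in\{l,s\}$, it can also be chosen as a box.*

*Consequently, for fixed $n$ and $C$, the maximum of $\nu^\diamondsuit(F,\Omega)$ over all problems satisfying Assumption 2 with affine $b$ is $\Theta(q^\alpha)$ as $q\to\infty$.*

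*Proof.* For $m=2$ and $m=3$, we have $\alpha=m-1$. We take the first or the second function of Lemma 3.4, respectively, and set $n_0:=2$.

For $m\ge4$, let
$$a:=\min\{n-2,m-4\},\qquad a':=\lfloor(m-4-a)/2\rfloor,\qquad n_0:=2+a .$$
Starting from the third function of Lemma 3.4, we apply part (i) of Lemma 3.5 $a$ times and part (ii) $a'$ times. We obtain a function on $\mathbb R^{n_0}\times\mathbb R$ of size $((5+a+2a')d,\ 2+a+2a')$ with a separated family of $d^{3+a+a'}$ marked triples. If $n\ge m-2$, then $3+a+a'=m-1=\alpha$. Otherwise,
$$3+a+a'=n+1+\lfloor(m-2-n)/2\rfloor=\lfloor(n+m)/2\rfloor=\alpha .$$

In all cases, the function has size $((m+2)d,m-2)$ and $d^\alpha$ separated marked triples, and $n_0\le\min\{n,m\}$. Proposition 3.6 gives the required example with $n_0$ variables and at most $(m+2)d+4m$ inequalities. We add $n-n_0$ variables on which the map does not depend, and multiply the feasible set by a box or a single point. This does not change $\nu^\diamondsuit$. Repeating inequalities brings their number to $q$.

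The last statement follows by taking $d=\lfloor(q-4m)/(m+2)\rfloor$ and using Theorem 3.2. □

**Corollary 3.8** *Fix $n\ge1$, $m\ge2$, a pointed and solid polyhedral cone $C\subseteq\mathbb R^m$, and $\diamondsuit\in\{l,u,s\}$. The maximum of $\nu^\diamondsuit(F,\Omega)$ over all problems satisfying Assumption 2 is $\Theta(q^{m-1})$ as $q\to\infty$.*

*Proof.* The upper bound is Theorem 3.2 (i). For the lower bound, apply Theorem 3.7 with $m$ variables and a finite feasible set, so that $\alpha=m-1$. Since $b$ may be arbitrary, we can relabel the feasible points by distinct points of $\mathbb R^n$. □

Taking $n=d=2$ in Theorem 3.7 and applying Theorem 2.2 separates the two vectorization schemes.

**Corollary 3.9** *Let $m\ge3$ and $C=\mathbb R^m_+$. There is a problem $(\mathcal{SP}^l)$ over a rectangle in $\mathbb R^2$, with polytope images and a polyhedral graph with $6m+4$ inequalities, such that:*

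*(i) the multi-objective linear problem $(\mathcal{VP}_3)$, which has $3m$ objectives, is exact;*

*(ii) each weakly minimal solution is weakly minimal for some $(\mathrm{MOP}_{\mathcal L,\emptyset})$ with $|\mathcal L|\le3$;*

*(iii) every exact problem $(\mathrm{MOP}_{\mathcal L,\emptyset})$ has at least $2^{\lfloor m/2\rfloor+1}$ objectives.*

**Remark 3.10** The condition $n\ge2$ cannot be dropped for boxes. Let Assumption 2 hold with affine $b$ and a compact interval $\Omega\subseteq\mathbb R$, and let $(\mathcal L,\emptyset)$ be exact. The objectives are convex and continuous on $\Omega$. Let $x_-$ be the smallest and $x_+$ the largest point that minimizes one of them, say $f_-$ and $f_+$, respectively. A point outside $[x_-,x_+]$ is strictly improved in all objectives by $x_-$ or $x_+$. On the other hand, $f_-$ is nondecreasing to the right of $x_-$, and $f_+$ is nonincreasing to the left of $x_+$. Thus these two objectives already satisfy (E), and $\nu^l(F,\Omega)\le2$.

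### 3.4 Finite Feasible Sets

For $2\le|\Omega|<\infty$, the bound $\nu^\diamondsuit(F,\Omega)\le|\Omega|(|\Omega|-1)$ holds under Assumption 1 by [2, Theorem 3.16]. We determine the optimal bound. The digraph in the proof is the analogue of the critical digraph of [11] for objectives that may have ties.

**Theorem 3.11** *Let Assumption 1 be fulfilled, let $\diamondsuit\in\{l,u,s\}$, and let $4\le k:=|\Omega|<\infty$. Then $\nu^\diamondsuit(F,\Omega)\le\lfloor k^2/4\rfloor$. For every such $C$, $\Omega$ and $\diamondsuit$, equality holds for some polytope-valued map $F$.*

*Proof.* Take an exact pair with the least number $\nu$ of objectives. We may assume that $\nu\ge4$. Deleting an objective $f$ violates (E). Hence, there are $\bar x_f,x_f\in\Omega$ with $f(x_f)\ge f(\bar x_f)$ and $g(x_f)<g(\bar x_f)$ for all other objectives $g$. We draw an arc from $\bar x_f$ to $x_f$. These $\nu$ arcs are distinct, and none is a loop.

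There is no directed cycle of length two or three, since an objective belonging to none of its arcs would decrease strictly around it. There are also no three arcs $x\to x'$, $x'\to x''$ and $x\to x''$. Indeed, the objective of the last arc would decrease strictly along the first two, and thus along its own arc. The underlying undirected graph is therefore simple and triangle-free. By Mantel's theorem [10], it has at most $\lfloor k^2/4\rfloor$ edges.

For the lower bound, let $i$ range over $[\lfloor k/2\rfloor]$ and $j$ over $[\lceil k/2\rceil]$. Choose distinct unit vectors $\ell^i\in\operatorname{int}(C^\star)$ and set $y^i:=-\ell^i$. Then $(\ell^i)^\top(y^{i'}-y^i)>0$ for $i'\ne i$. Choose pairwise distinct $\ell^{ij}\in C^\star_{\|\cdot\|}$ so close to $\ell^i$ that also $(\ell^{ij})^\top(y^{i'}-y^i)>0$ for $i'\neq i$. Take $z\in\mathbb R^m$ with $[-2,2]^m\subseteq z-\operatorname{int}(C)$, and let the $k$ values of $F$ be

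$$A_j:=\{y\in[-2,2]^m\mid(\ell^{ij})^\top(y-y^i)\ge0\text{ for all }i\},\qquad B_i:=\operatorname{conv}\{y^i,z\}.$$

Near $y^i$, the set $A_j$ coincides with a half-space that has inner normal $\ell^{ij}$ and $y^i$ on its boundary. For all $\ell\in C^\star_{\|\cdot\|}$, we therefore have
$$\min_{y\in A_j}\ell^\top y\le\ell^\top y^i=\min_{y\in B_i}\ell^\top y,\qquad\max_{y\in A_j}\ell^\top y<\max_{y\in B_i}\ell^\top y,\tag{3.6}$$
with equality in the first inequality if and only if $\ell=\ell^{ij}$.

The directions $\ell^{ij}$ and $\ell^i$ show that no value $X$ of $F$ satisfies $X\prec^l_C B_i$. Hence, the point with image $B_i$ is weakly minimal for $\diamondsuit\in\{l,s\}$. By (E) and (3.6), the set $\mathcal L$ must contain all $\lfloor k^2/4\rfloor$ directions $\ell^{ij}$.

For $\diamondsuit=u$, we use $-F$. Every value $X$ of $F$ contains some $y^i$. The direction $\ell^{ij}$ thus excludes $A_j\prec^l_C X$, which is equivalent to $-X\prec^u_C-A_j$. Hence, the point with image $-A_j$ is weakly minimal. Comparing it with $-B_i$ in (E) and using (3.6), we obtain $\ell^{ij}\in\mathcal U$ for all $i$ and $j$. □

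## 4 Conclusions

We have determined the worst-case number of objectives for the classes in which [2] proves the exactness of $(\mathrm{MOP}_{\mathcal L,\mathcal U})$. The answer is exact for finite feasible sets with at least four points. For the two polyhedral classes, it is sharp up to constant factors when the cone and the dimensions are fixed, with $n\ge2$ in the case of a polyhedral graph.

For convex problems, the two schemes need equally few points or directions to certify a single solution, but they behave very differently when all solutions are required. Already for $n=m=2$, no number of fixed directions depending only on the dimensions suffices. For growing $m$, the number can be exponential in the number of inequalities, while $(\mathcal{VP}_{n+1})$ keeps polynomially many variables, constraints and objectives.

The lower bounds concern the scheme $(\mathrm{MOP}_{\mathcal L,\mathcal U})$ and not arbitrary multi-objective reformulations. For the upper-type relation, our examples have finite feasible sets. We do not know whether the exponent in Theorem 3.7 is attained for this relation, for all $n,m\ge2$, when the feasible set must be convex.
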